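# Causal Inference under Unrestricted Equilibrium Selection: A Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes on a network are determined in equilibrium, an experiment may change which equilibrium is played. We determine when the local direct and spillover effects of Menzel (2025) can still be estimated from a single experiment, with heterogeneous smooth responses and no restriction on equilibrium selection. Let $\Lambda$ bound the response to peer outcomes, and let $\lambda_*$ be the edge of the bulk of the network's spectrum. On every sequence of undirected networks, inverse probability weighting is consistent if $\Lambda\lambda_*<1$. If $\Lambda\lambda_*>1$, no design and no estimator is uniformly consistent over smooth responses, even with strategic complementarities and stable equilibria. On every undirected network we also bound the minimax risk for the direct effect from both sides by the leverage of the outlying eigenvectors. The exponents match in the limit of strong interactions. On random $d$-regular networks, the risk jumps from order $n^{-1/2}$ to order one at $\Lambda=d/(2\sqrt{d-1})$.

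## 1. Introduction

This paper asks what randomization delivers when the population has several equilibria. A treatment can then act in two ways. It moves outcomes along an equilibrium, and it may serve as a signal on which units coordinate. A subsidy offered to some households in a village, for instance, changes their incentives and may also change what everybody expects the village to do. Structural parameters are recovered from the first channel. Economic theory says little about the second.

Menzel (2025) proposes causal effects that are contingent on the realized experiment. In his smooth equilibrium model they are averages of derivatives at the realized equilibrium, and their ratios recover weighted averages of structural peer effects. He lets selection depend on the entire assignment, and interprets inverse probability weighting (IPW) estimators as measuring these local effects.

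His large-sample theory does not establish that interpretation. It concerns contrasts of potential outcomes, which include jumps between equilibria. It also rests on a bounded influence condition (his Assumption 5.4) that a selection rule can violate. We show that the interpretation is correct on one side of an explicit threshold, and that on the other side no method recovers the local effects.

### 1.1. Contribution

We study the model $Y_i=h_i(X_i,(WY)_i)$ with unknown unit-specific responses $h_i$, whose slope in the peer exposure is at most $\Lambda$. The usual condition for a unique equilibrium is $\Lambda\|W\|<1$. Our main result, Theorem 4.5, shows that for estimability the largest eigenvalue must be replaced by the *bulk edge* $\lambda_*$. This is the spectral radius that remains after a vanishing fraction of the eigenvalues is discarded.

On a network whose weights sum to one for each unit, there are three regimes for the direct effect.

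| Interaction strength | Equilibria | Estimable from one experiment |
|---|---|---|
| $\Lambda<1$ | unique | contingent and unconditional effects |
| $1<\Lambda<1/\lambda_*$ | possibly multiple | contingent local effect, but not its mean |
| $\Lambda>1/\lambda_*$ | possibly multiple | neither |

The middle regime is where Menzel's contingent estimands are both needed and attainable. It is empty on spatial grids of fixed degree, and nonempty on random regular networks of any degree $d\ge3$.

The threshold follows from finite-sample bounds that hold on every undirected network (Theorem 4.4). The upper bound controls the IPW error at all equilibria at once. The lower bound constructs two distributions over populations that have different effects but generate exactly the same law of the data, under any design. In one of them selection ignores the assignment altogether. A graph inequality, which converts outlying eigenvalues into many disjoint self-sustaining groups, links the two bounds.

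### Organization

Section 2 describes the model and the experiment. Section 3 defines the effects and reduces equilibrium selection to a choice of global state. Section 4 states the statistical results. The appendices contain the proofs and the rates for three network models.

### Literature

**Design-based inference.** Sävje, Aronow and Hudgens (2021), Hu, Li and Wager (2022), and Park and Wager (2026) study average direct and spillover effects defined through the reduced form. Leung (2022) covers equilibrium models in which influence decays with network distance. In our model, one unit's assignment may change every outcome by an amount of order one.

**Minimax theory.** Basse and Airoldi (2018) show that consistent estimation fails under arbitrary interference. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study minimax risk under neighborhood interference. Our lower bounds have a different source: responses are smooth and local, and the loss of information comes from selection.

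**Multiple equilibria.** Tamer (2003) and Epstein, Kaido and Seo (2016) leave selection unrestricted across many separate markets. Menzel (2016) conditions on the realized equilibrium in large anonymous games. For a single network, Leung and Moon (2026) assume subcritical interactions and decentralized selection. Gao and Li (2026) allow any selection rule in network formation, using a linear index and i.i.d. shocks. We are not aware of an earlier necessary and sufficient condition on the network for design-based estimation under arbitrary selection.

**Methods.** Spectral conditions for uniqueness appear in Bramoullé, Kranton and D'Amours (2014). Separating outlying eigenvalues is a Lyapunov–Schmidt reduction; Koehler, Lee and Risteski (2022) use a similar split for Ising models. Lemma C.1 is a finite-dimensional use of the change of variables in Ramer (1974). Our cohesive sets adapt those of Morris (2000). Arora, Barak and Steurer (2015) showed that many large eigenvalues force a small poorly expanding set. Proposition 4.1 builds on their random-walk argument and on standard level-set truncations, but needs a packing of such sets and an arbitrarily small loss in the eigenvalue. Choosing between two draws to imitate another density resembles the thinning of Dwivedi et al. (2019).

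## 2. Problem Description

There is a fixed population $\mathcal N=\{1,\dots,n\}$ and a known $n\times n$ matrix $W$ with operator norm $\|W\|\le1$. We call $W$ **undirected** if it is symmetric and nonnegative, with zero diagonal and row sums at most one. The leading case is a symmetric adjacency matrix $L$ divided by its largest degree. Our upper bounds hold for any $W$, and our lower bounds for any undirected $W$.

We write $|\cdot|$ for Euclidean length and for cardinality, and $|\cdot|_1,|\cdot|_\infty$ for the other vector norms. The Frobenius norm is $\|\cdot\|_F$, and $e_i$ is the $i$th unit vector.

### 2.1. The Equilibrium Model

Unit $i$ receives a dose $x_i$, measured as a deviation from its status quo. An equilibrium at $x\in\mathbb R^n$ is a solution of
$$y_i=h_i\big(x_i,(Wy)_i\big),\qquad i=1,\dots,n,\tag{2.1}$$
abbreviated $y=h(x,Wy)$. This is the structural exposure model of Menzel (2025, Section 4) with a linear exposure.

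**Assumption 2.1 (Smooth Responses).** Each $h_i:\mathbb R^2\to[-1,1]$ is continuously differentiable, with $|\partial_xh_i(x,t)|\le1$ and $|\partial_th_i(x,t)|\le\Lambda$. Both partial derivatives are $B$-Lipschitz.

Equilibria exist by Brouwer's theorem. A **selection rule** is any Borel map $x\mapsto Y(x)$ that picks one. At an equilibrium $y$, let
$$H_X=\operatorname{diag}(\partial_xh_i),\qquad H_Y=\operatorname{diag}(\partial_th_i)\,W,\qquad K(x,y)=\|(I-H_Y)^{-1}\|.$$
The equilibrium is *regular* if the inverse exists. It is *stable* if $H_Y$ has spectral radius below one.

**Assumption 2.2 (Regular Equilibrium).** $K(x,Y(x))\le K$ for all $x$.

Let $\mathcal P(\Lambda,B,K)$ be the class of populations $(h,Y(\cdot))$ satisfying both assumptions. Among the equilibria allowed by Assumption 2.2, selection may depend on all doses in any way.

### 2.2. Network Experiment

**Assumption 2.3 (Experimental Assignment).** The doses $X$ are drawn from a known distribution $\pi_0$ that does not depend on $(h,Y(\cdot))$, with $\mathbb E X_i^2\le1$ for all $i$.

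The researcher observes $X$ and $Y=Y(X)$ once. The assumption permits clustered and multistage designs. Our estimators use $X=\delta D$ with $0<\delta\le1$. In the **Gaussian design**, $D\sim N(0,I)$. In the **Bernoulli design**, $D$ is uniform on $\{-1,1\}^n$.

### 2.3. Running Examples

Fix $\Lambda>1$ and a small $a>0$. Let $\phi$ be smooth and nondecreasing, with slope at most $(1+\Lambda)/2$ and $\phi(t)=\pm\frac12$ for $\pm t\ge\frac12-2a$.

**Example 2.1 (Pairs).** Let $W$ be the adjacency matrix of a perfect matching, and let $h_i(x,t)=\phi(t)$. Each pair can rest at $(\frac12,\frac12)$ or at $(-\frac12,-\frac12)$. It selects the first point if its two doses have a positive sum.

**Example 2.2 (Two Regimes).** Let $W$ be undirected with row sums equal to one. Let $\chi$ rise smoothly from $0$ on $t\le-\frac14$ to $1$ on $t\ge\frac14$. For $\xi\in\{0,1\}$, set
$$h_i(x,t)=\phi(t)+\xi a(1-\chi(t))\tanh x .$$
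There is a high equilibrium $y_i=\frac12$ and a low equilibrium $y_i=-\frac12+\xi a\tanh x_i$. The high one is selected if $\prod_ix_i>0$.

In both examples $H_Y=0$ at the selected equilibria.

## 3. Average Causal Effects

### 3.1. Contingent Local Effects

Near a regular equilibrium, outcomes respond to doses with Jacobian $(I-H_Y)^{-1}H_X$. For a known matrix $M$ with $\|M\|\le1$, define
$$\tau_M(x,y)=\frac1n\operatorname{tr}\big(M(I-H_Y)^{-1}H_X\big).\tag{3.1}$$
The estimand is the random quantity $\tau_M=\tau_M(X,Y)$.

For undirected $W$, three choices give Menzel's parameters per unit of dose. The direct effect, including feedback, is $\tau_I$. The effect of neighbors' doses on a unit's outcome is $\tau_W$. Their effect on its exposure is $\tau_{W^2}$. At a stable equilibrium with nonnegative slopes, $\tau_W/\tau_{W^2}$ is a weighted average of the peer effects $\partial_th_i$ with nonnegative weights (his Proposition 4.2).

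Other natural targets are out of reach as soon as $\Lambda>1$.

**Example 2.2 (continued).** Under the Bernoulli design, the high equilibrium occurs with probability $\frac12$, and the data then do not depend on $\xi$. The unconditional effect is $\mathbb E\tau_I=\frac12\xi a\operatorname{sech}^2\delta$. The contingent direct effect that includes jumps is, on the high event,
$$\frac1n\sum_i\big(Y_i(\delta;X_{-i})-Y_i(-\delta;X_{-i})\big)=\frac1n\sum_iD_i+\xi a\tanh\delta .$$
Both depend on $\xi$, so neither can be estimated consistently.

### 3.2. Estimation

We use the weighting estimator
$$\hat\tau_M(y)=\frac{D^\top My}{n\delta},\qquad \hat\tau_M=\hat\tau_M(Y).\tag{3.2}$$
In the Bernoulli design, $\hat\tau_I$ is the usual IPW estimator divided by the dose gap $2\delta$. In the Gaussian design, the weights are derivatives of likelihood ratios with respect to a shift in the mean dose.

**Example 2.1 (continued).** Doses enter no response function, so $\tau_I=0$. Under the Gaussian design, however, $\hat\tau_I\to1/(2\delta\sqrt\pi)$ in probability. The estimator measures only the jumps between equilibria.

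### 3.3. Global States

For $\lambda\in(0,1]$, let $P=P_\lambda$ be the orthogonal projection on the right singular vectors of $W$ with singular values above $\lambda$. For undirected $W$, these are the eigenvectors with eigenvalues outside $[-\lambda,\lambda]$. Define their number and their **mean root leverage** by
$$r=r(\lambda)=\operatorname{tr}P,\qquad \Psi=\Psi(\lambda)=\frac1n\sum_{i=1}^n\sqrt{P_{ii}} .$$
Since $0\le P_{ii}\le1$,
$$r/n\le\Psi\le\sqrt{r/n}.\tag{3.3}$$
We call $Py$ the **global state** of an equilibrium $y$. Set $R=W(I-P)$, so that $\|R\|\le\lambda$.

**Proposition 3.1 (Global States).** *Suppose Assumption 2.1 holds and $\Lambda\lambda<1$. There is $C=C(\Lambda,\lambda,B)$ with the following properties.*

*(a) For all $x,z\in\mathbb R^n$, the equation $y=h(x,Wz+Ry)$ has a unique solution $F(x,z)$. Every equilibrium $y$ at $x$ equals $F(x,Py)$.*

*(b) $F$ is continuously differentiable. Its Jacobian $J=\nabla_xF$ satisfies $\|J\|\le C$ and*
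$$|F(x,z)-F(x',z')|+\|J(x,z)-J(x',z')\|_F\le C\big(|x-x'|+|z-z'|\big).$$

*(c) At every regular equilibrium, $\big|\tau_M(x,y)-\frac1n\operatorname{tr}(MJ(x,Py))\big|\le CK(x,y)\,r/n$.*

Appendix A contains the proof. A selection rule can thus choose only $r$ numbers. Given those numbers, the economy behaves like one with a unique equilibrium.

## 4. Statistical Properties

### 4.1. Preliminaries

We measure difficulty by the minimax risk
$$\mathcal R_M=\mathcal R_M(W;\Lambda,B,K)=\inf_{\pi_0,\hat\tau}\ \sup_{\mathcal P(\Lambda,B,K)}\mathbb E_{\pi_0}\big|\hat\tau(X,Y)-\tau_M(X,Y)\big| .$$
The infimum is over all designs satisfying Assumption 2.3 and all estimators. Because $|\tau_M|\le K$, a uniformly consistent procedure exists exactly when $\mathcal R_M\to0$. We use the convention $0\log(1/0)=0$. All results in this section are proved in Appendix C.

### 4.2. Upper Bounds

**Theorem 4.1 (Gaussian Design).** *Suppose Assumption 2.1 holds and $\Lambda\lambda<1$. There is $C=C(\Lambda,\lambda,B)$ such that, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$ every regular equilibrium $y$ at $X$ satisfies*
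$$|\hat\tau_M(y)-\tau_M(X,y)|\le\frac C\delta\left(\Psi+\sqrt{\frac{\log(e/\alpha)}n}\right)+\frac{Cr}n\left(\log\frac{3n}r+K(X,y)\right).\tag{4.1}$$

There is no linearization error, so $\delta$ need not be small. The number of equilibria and the degrees are unrestricted.

A binary treatment reveals differences in outcomes rather than derivatives. For the Bernoulli design we therefore define
$$\theta_M(z)=\frac1{n\delta}\,\mathbb E\big[D^\top MF(\delta D,z)\big],$$
with $z$ held fixed inside the expectation. Then $2\delta\,\theta_I(z)$ is the conventional average direct effect in the economy whose global state is frozen at $z$, with all other feedback operating.

**Theorem 4.2 (Bernoulli Design).** *Under the same conditions, with probability at least $1-\alpha$ every equilibrium $y$ at $X$ satisfies*
$$|\hat\tau_M(y)-\theta_M(Py)|\le\frac C\delta\sqrt{\frac{r\log(3n/r)+\log(e/\alpha)}n}.$$
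*At every regular equilibrium, $|\theta_M(Py)-\tau_M(X,y)|\le C\delta+CK(X,y)\,r/n$.*

### 4.3. Lower Bounds

Estimation fails when many groups can each sustain two regimes, whatever the other groups do.

**Definition 4.1.** Let $\mu,\eta\in(0,1)$. A nonempty set $S\subset\mathcal N$ is **$(\mu,\eta)$-cohesive** if some $v\in[0,1]^n$ that vanishes outside $S$ satisfies
$$v^\top Wv\ge\mu|v|^2+\eta|S| .$$
Let $N_k$ be the largest number of units covered by disjoint cohesive sets with at most $k$ members each. Define
$$\Phi=\Phi(\mu,\eta)=\max_{k\ge1}\frac{N_k}{n\sqrt k}.$$

For example, $S$ is cohesive if its members place average weight at least $\mu+\eta$ on one another.

**Theorem 4.3 (Cohesion Bound).** *Let $W$ be undirected and $\Lambda\mu>1$. There are $c,B_0>0$, depending only on $(\Lambda,\mu,\eta)$, such that for $B\ge B_0$ and $K\ge2$,*
$$\mathcal R_I\ge c\,\Phi,\qquad \min(\mathcal R_W,\mathcal R_{W^2})\ge c\,\Phi^3 .$$
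*The bounds remain valid if all responses must be nondecreasing in both arguments and all selected equilibria must be stable.*

The next result shows that outlying eigenvalues always produce such groups.

**Proposition 4.1 (Leverage and Cohesion).** *Let $0<\mu<\lambda<1$ and $\sqrt{\log\lambda/\log\mu}<\beta<1$. There are $\eta\in(0,1)$ and $C$, depending only on $(\mu,\lambda,\beta)$, such that every undirected $W$ satisfies*
$$\Psi(\lambda)\le C\,\Phi(\mu,\eta)^{1-\beta}.$$

### 4.4. Main Results

**Theorem 4.4 (Minimax Risk).** *Let $0<\lambda_-<1/\Lambda<\lambda_+<1$ and*
$$\gamma>\left(1-\sqrt{\frac{\log(1/\lambda_+)}{\log\Lambda}}\right)^{-1}.$$
*There is $B_0=B_0(\Lambda,\lambda_+,\gamma)$ such that, for $B\ge B_0$, $K\ge2$ and every undirected $W$,*
$$c\,\Psi(\lambda_+)^{\gamma}\ \le\ \mathcal R_I\ \le\ C\left(\Psi(\lambda_-)\log\frac3{\Psi(\lambda_-)}+\frac1{\sqrt n}\right).$$
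*The constants $c,C>0$ do not depend on $n$ or $W$.*

Both cutoffs can be taken arbitrarily close to $1/\Lambda$, and this makes the threshold exact. For a sequence of networks $W_n$, define the **bulk edge**
$$\lambda_*=\inf\{\lambda\in(0,1]:\ r_n(\lambda)/n\to0\}.$$

**Theorem 4.5 (Consistency Threshold).** *Let $W_n$ be any sequence of undirected networks, and let $M$ be $I$, $W_n$ or $W_n^2$.*

*(a) If $\Lambda\lambda_*<1$, then $\mathcal R_M\to0$ for all $B$ and $K$. The estimator (3.2) is uniformly consistent under the Gaussian design with fixed $\delta$, and under the Bernoulli design if $\delta\to0$ slowly enough.*

*(b) If $\Lambda\lambda_*>1$, then $\limsup_n\mathcal R_M>0$ for all sufficiently large $B$ and all $K\ge2$. This holds even with nondecreasing responses and stable equilibria.*

The exponent $\gamma$ in Theorem 4.4 can be taken close to one when $\Lambda$ is large. Leverage therefore determines which polynomial rates are attainable at every interaction strength.

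**Corollary 4.1 (Rates).** *Let $0<\varrho\le\frac12$. Along any sequence of undirected networks, $\mathcal R_I\le n^{-\varrho+o(1)}$ for every $(\Lambda,B,K)$ if and only if $\Psi_n(\lambda)\le n^{-\varrho+o(1)}$ for every $\lambda\in(0,1)$.*

Appendix B gives rates that match up to constants for three network models. On a spatial grid of degree $d$, the risk has order $d^{-1/2}$ for every $\Lambda>1$, however large the population. On a random regular network of the same degree, it has order $n^{-1/2}$ up to the threshold.

### 4.5. Inference

A normal limit is not available under arbitrary selection. In Example 2.2, take $\xi=0$ and select the high equilibrium when $\sum_iD_i>0$. Under the Gaussian design, $\sqrt n(\hat\tau_I-\tau_I)$ is then half-normal.

Theorem 4.1 gives finite-sample confidence sets once $(\Lambda,B,K)$ are specified. Let $\epsilon_\alpha$ be the right side of (4.1) with $K$ in place of $K(X,y)$.

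- The interval $\hat\tau_M\pm\epsilon_\alpha$ covers $\tau_M$ with probability at least $1-\alpha$.
- If $\tau_{W^2}\ne0$ almost surely, the set $\{\vartheta:|\hat\tau_W-\vartheta\hat\tau_{W^2}|\le(1+|\vartheta|)\epsilon_{\alpha/2}\}$ covers the weighted peer effect $\tau_W/\tau_{W^2}$ with probability at least $1-\alpha$.

The constants have not been optimized, so these sets are conservative.

## 5. Conclusion

Whether randomization protects against equilibrium selection depends on the bulk of the network's spectrum. Below the threshold, selection acts through few global states, and a simple weighting estimator recovers the local effects at whichever equilibrium occurs. Above it, many small groups can switch regimes separately, and their choices can imitate a treatment effect exactly.

Several questions remain open. We do not settle the boundary case $\Lambda\lambda_*=1$. For fixed $\Lambda$, the two sides of Theorem 4.4 need not have the same order. For asymmetric $W$ we prove only upper bounds, and discontinuous best responses are outside the model.

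## Appendix A. Proofs for Results in Section 3

**Proof of Proposition 3.1.** Let $\kappa=\Lambda\lambda<1$. The map $y\mapsto h(x,Wz+Ry)$ is a $\kappa$-contraction, and $WPy+Ry=Wy$. This proves (a), together with
$$|F(x,z)-F(x',z')|\le\frac{|x-x'|+\Lambda|z-z'|}{1-\kappa}.$$

Let $T=Wz+RF(x,z)$. Let $H$ and $\Gamma$ be the diagonal matrices of $\partial_xh_i$ and $\partial_th_i$ at $(x_i,T_i)$. By the implicit function theorem, $F$ is continuously differentiable and $J=(I-\Gamma R)^{-1}H$. Hence $\|J\|\le1/(1-\kappa)$. With primes marking values at $(x',z')$,
$$J-J'=(I-\Gamma R)^{-1}\big(H-H'+(\Gamma-\Gamma')RJ'\big).$$
Both $\|H-H'\|_F$ and $\|\Gamma-\Gamma'\|_F$ are at most $B(|x-x'|+|T-T'|)$. This proves (b).

At an equilibrium with $z=Py$, we have $H=H_X$ and $\Gamma W=H_Y$. Therefore
$$(I-H_Y)^{-1}H_X-J=(I-H_Y)^{-1}\Gamma WPJ .$$
The right side has rank at most $r$ and norm at most $CK(x,y)$, which proves (c). ∎

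## Appendix B. Rate Calculations

**Proposition B.1.** *Let $W$ be the adjacency matrix divided by the largest degree. Fix $\Lambda>1$, $K\ge2$ and a sufficiently large $B$. For random networks, the statements hold with probability tending to one.*

*(a) (Random Regular Networks) For a uniformly random $d$-regular graph with fixed $d\ge3$, $\mathcal R_I\asymp n^{-1/2}$ if $\Lambda<d/(2\sqrt{d-1})$, and $\mathcal R_I\asymp1$ if $\Lambda>d/(2\sqrt{d-1})$.*

*(b) (Erdős–Rényi Networks) If the expected degree grows faster than $\log n$, then $\mathcal R_I\asymp n^{-1/2}$.*

*(c) (Spatial Grids) On the torus $(\mathbb Z/\ell\mathbb Z)^p$ with fixed $p$, link units within max-distance $q\ge1$, where $2q+1\le\ell$. With degree $d=(2q+1)^p-1$, we have $\mathcal R_I\asymp d^{-1/2}$ uniformly in $\ell$ and $q$.*

**Proof.** Theorem 4.1 and (3.3) give $\mathcal R_I\le C\sqrt{(r(\lambda)+1)/n}$ for $\lambda<1/\Lambda$. Fix $\mu>1/\Lambda$ and $\eta>0$ with $\mu+\eta<1$. If the average row sum is at least $\mu+\eta$, then $\mathcal N$ is cohesive, and Theorem 4.3 gives $\mathcal R_I\ge cn^{-1/2}$.

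(a) All eigenvalues of $W$ but one have modulus at most $2\sqrt{d-1}/d+o_p(1)$ (Friedman, 2008). Below the threshold, we can thus choose $\lambda<1/\Lambda$ with $r(\lambda)=1$. The spectral distribution converges to a law with support $[-2\sqrt{d-1}/d,\,2\sqrt{d-1}/d]$ (McKay, 1981). Above the threshold, $\Psi(\lambda_+)\ge r(\lambda_+)/n$ is therefore bounded away from zero for some $\lambda_+>1/\Lambda$, and Theorem 4.4 applies.

(b) Let $d$ be the expected degree. By the scalar and matrix Bernstein inequalities, all degrees are $(1+o_p(1))d$ and $\|L-\mathbb EL\|=o_p(d)$. So $\mathcal N$ is cohesive, and $r(\lambda)\le1$ for each fixed $\lambda$.

(c) We have $r(\lambda)\le\|W\|_F^2/\lambda^2=n/(d\lambda^2)$, which gives the upper bound. Choose an integer $A>2$ with $(1-2/A)^p\ge\mu+\eta$. If $\ell\ge Aq$, cubes of side $Aq$ are cohesive, and disjoint ones cover at least $2^{-p}n$ units. Otherwise $\mathcal N$ is itself a cohesive set with at most $(Aq)^p$ members. In both cases $\Phi\ge cd^{-1/2}$. ∎

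## Appendix C. Proofs for Results in Section 4

Constants $c,C$ may change from line to line. They depend only on the parameters named in the result being proved.

### C.1. Proof of Theorem 4.1

**Lemma C.1.** *Let $D\sim N(0,I)$. Let $u:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $|u|\le a$, $\|\nabla u\|_F\le a$ and $\|\nabla u\|\le b$ everywhere. Then $\Delta=D^\top u(D)-\operatorname{tr}\nabla u(D)$ satisfies*
$$\mathbb P\big(|\Delta|>3a\sqrt s+2bs\big)\le2e^{-s},\qquad s>0 .$$

*Proof.* For $|\vartheta|\le1/(2b)$, the map $g\mapsto g-\vartheta u(g)$ is a diffeomorphism of $\mathbb R^n$ with positive Jacobian determinant. Changing variables in the Gaussian density gives
$$1=\mathbb E\Big[\exp\big(\vartheta D^\top u-\tfrac12\vartheta^2|u|^2\big)\det(I-\vartheta\nabla u)\Big].$$
If $\|A\|\le\frac12$, then $|\operatorname{tr}A^k|\le2^{2-k}\|A\|_F^2$ for $k\ge2$. The logarithmic series then gives $\log\det(I-A)\ge-\operatorname{tr}A-\|A\|_F^2$. Hence $\mathbb Ee^{\vartheta\Delta}\le e^{3\vartheta^2a^2/2}$. Apply Markov's inequality with $\vartheta=\pm\min(\sqrt s/a,\,1/(2b))$. ∎

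Let $Z=P[-1,1]^n$, which contains the global state of every equilibrium. For $z\in Z$, put $u_z(g)=MF(\delta g,z)/\delta$, so that $\nabla u_z(g)=MJ(\delta g,z)$. Let
$$\Delta(z)=D^\top u_z(D)-\operatorname{tr}\nabla u_z(D),\qquad s_0=\log(e/\alpha)\ge1 .$$
By Proposition 3.1(a) and (c), it suffices to prove that with probability at least $1-e^{-s_0}$,
$$\sup_{z\in Z}|\Delta(z)|\le C\big(n\Psi+\sqrt{ns_0}\big)/\delta+Cr\log(3n/r).\tag{C.1}$$

*Increments.* Apply Lemma C.1 to $u_z$ and to $u_z-u_{z'}$, using Proposition 3.1(b). For fixed $z,z'$, each of the bounds
$$|\Delta(z)|\le C\big(\sqrt{ns}/\delta+s\big),\qquad|\Delta(z)-\Delta(z')|\le C\big(|z-z'|\sqrt s/\delta+s\big)\tag{C.2}$$
fails with probability at most $2e^{-s}$. For all $z,z'$ and all $D$, the Cauchy–Schwarz inequality gives
$$|\Delta(z)|\le C(|D|+\sqrt n)\sqrt n/\delta,\qquad|\Delta(z)-\Delta(z')|\le C(|D|+\sqrt n)|z-z'|/\delta.\tag{C.3}$$
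Moreover $|D|\le\sqrt n+2\sqrt{s_0}$ except with probability $e^{-2s_0}\le e^{-s_0}/2$. If $s_0\ge n$, (C.1) follows from (C.3). If $s_0<n$ and $r=0$, then $Z=\{0\}$ and it follows from (C.2). Assume from now on that $s_0<n$ and $r\ge1$.

*Chaining.* The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $Z_k\subset Z$ with $|Z_k|\le2^{2^k}$ and
$$\sup_{z\in Z}\sum_{k\ge0}2^{k/2}\operatorname{dist}(z,Z_k)\le C\,\mathbb E\sup_{z\in Z}D^\top z .$$
The expectation equals $\mathbb E|PD|_1$, which is at most $n\Psi$.

The set $Z$ lies in an $r$-dimensional ball of radius $\sqrt n$. It therefore has an $(r/\sqrt n)$-net $Z^*\subset Z$ with at most $(3n/r)^r$ points. Let $k_0$ be the least integer with $2^{k_0}\ge s_0$. Let $k_1$ be the least integer with $k_1\ge k_0$ and $2^{k_1}\ge r\log_2(3n/r)$. Add $Z^*$ to $Z_{k_1}$, and let $z_k$ be a point of $Z_k$ nearest to $z$. Then
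$$\Delta(z)=\Delta(z_{k_0})+\sum_{k_0<k\le k_1}\big(\Delta(z_k)-\Delta(z_{k-1})\big)+\big(\Delta(z)-\Delta(z_{k_1})\big).$$
As $z$ varies, at most $e^{2\cdot2^k}$ points or pairs occur at level $k$. Apply (C.2) to each with $s=5\cdot2^k$. The total failure probability is at most $\sum_{k\ge k_0}2e^{-3\cdot2^k}\le e^{-s_0}/2$. Bounding the last term by (C.3), we obtain
$$\sup_{z\in Z}|\Delta(z)|\le C\big(\sqrt{ns_0}+n\Psi+r\big)/\delta+C\,2^{k_1}.$$
Since $r\le n\Psi$ and $2^{k_1}\le2\max\{s_0,r\log_2(3n/r)\}$, this proves (C.1). ∎

### C.2. Proof of Theorem 4.2

Fix $z$ and $\omega\in\{-1,1\}^n$. Let $\omega^{(k)}$ be $\omega$ with its $k$th sign reversed. Let $G$ be the matrix with columns $F(\delta\omega^{(k)},z)-F(\delta\omega,z)$.

*Step 1: $\|G\|\le C$.* Write $y=F(\delta\omega,z)$, $T=Wz+Ry$, $\Gamma=\operatorname{diag}(\partial_th_j(\delta\omega_j,T_j))$ and $\kappa=\Lambda\lambda$. Define $G_0=0$ and
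$$G_{s+1}e_k=h\big(\delta\omega^{(k)},T+RG_se_k\big)-y,\qquad E_s=G_{s+1}-G_s .$$
The matrix $E_0$ is diagonal with norm at most $2$. By contraction, $G_s\to G$ and every column of $E_s$ has length at most $2\kappa^s$. For $s\ge1$, the mean value theorem gives
$$E_s=\Gamma RE_{s-1}+\Xi\circ(RE_{s-1}),$$
where $\circ$ is the entrywise product and
$$|\Xi_{jk}|\le B\big(2\cdot1\{j=k\}+|(RG_{s-1})_{jk}|+|(RG_s)_{jk}|\big).$$
With $m_s=1+\sum_{l<s}\|E_l\|$, every row of $\Xi$ has length at most $2Bm_s$.

For any matrix $A$ and vector $w$, the Cauchy–Schwarz inequality gives
$$|(\Xi\circ A)w|^2\le\sum_j\Big(\sum_k\Xi_{jk}^2\Big)\sum_kA_{jk}^2w_k^2 .$$
So $\|\Xi\circ A\|$ is at most the largest row length of $\Xi$ times the largest column length of $A$. It follows that $\|E_s\|\le\kappa\|E_{s-1}\|+4B\kappa^{s-1}m_s$. Iterating,
$$m_{s+1}\le m_s\big(1+2\kappa^s+4Bs\kappa^{s-1}\big).$$
The product of these factors converges, so $\|G\|\le\sup_sm_s\le C$.

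*Step 2: Concentration.* Let $f_z(\omega)=\omega^\top MF(\delta\omega,z)$. Then
$$f_z(\omega^{(k)})-f_z(\omega)=(G^\top M^\top\omega)_k-2\omega_k(My)_k-2\omega_k(MG)_{kk}.$$
By Step 1, the squares of these differences sum to at most $Cn$ for every $\omega$.

If such a sum is bounded by $v$ on the whole cube, then $\mathbb P(|f-\mathbb Ef|>\sqrt{vs})\le2e^{-s}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.3). Apply this at each point of the net $Z^*$, with $s=r\log(3n/r)+\log(e/\alpha)$. Since $f_z$ is $C\sqrt n$-Lipschitz in $z$, passing from $Z^*$ to $Z$ costs at most $Cr$. Dividing by $n\delta$ proves the first claim.

*Step 3: Derivatives.* Averaging over $D_k$ in the $k$th term of $D^\top MF$ shows that $\theta_M(z)=\frac1n\mathbb E\operatorname{tr}(M\bar J)$. Here $\bar Je_k$ is the average of $J(x,z)e_k$ as $x_k$ runs over $[-\delta,\delta]$, with the other coordinates equal to those of $\delta D$.

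By Proposition 3.1(b), each column of $\bar J-J(\delta D,z)$ has length at most $C\delta$. Also $\|J(\delta D,z)-J(x,z)\|_F\le C\delta\sqrt n$ for every $x\in\{-\delta,\delta\}^n$. Hence $|\theta_M(z)-\frac1n\operatorname{tr}(MJ(x,z))|\le C\delta$ for all such $x$. Proposition 3.1(c) completes the proof. ∎

### C.3. Proof of Theorem 4.3

Assume $\Phi>0$, and let $k$ attain the maximum in its definition. Take disjoint cohesive sets $S_g$ with at most $k$ members each that cover $N=N_k$ units. Let $v^g$ be the associated vectors.

*Step 1: Separating the groups.* On $S=\bigcup_gS_g$, put $\tilde W_{ij}=W_{ij}$ if $i$ and $j$ are in the same group, and $\tilde W_{ij}=-W_{ij}$ otherwise. For $v\in[0,1]^S$, let
$$Q(v)=v^\top\tilde Wv-\mu|v|^2-\tfrac\eta2|v|_1 .$$
Keep each $v^g$ independently with probability $\eta/4$, and add up those kept. The expected value of $Q$ at this sum is at least
$$\frac\eta4\cdot\frac{\eta N}2-\frac{\eta^2}{16}N=\frac{\eta^2N}{16}.$$
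Let $v$ maximize $Q$, and let $S^*$ be its support. Since $Q(v)\le|S^*|$, we have $|S^*|\ge\eta^2N/16$. At the maximum, $\partial_iQ(v)\ge0$ for $i\in S^*$. With $u=v/2$, extended by zero, and $\epsilon=\eta/16$, this reads
$$(\tilde Wu)_i\ge\mu u_i+2\epsilon,\qquad i\in S^*.\tag{C.4}$$
From now on the groups are the nonempty sets $S_g^*=S_g\cap S^*$.

*Step 2: Responses.* We use three nondecreasing functions.

- $\phi_i(t)$ is the average of $\max\{-u_i,\min(u_i,t'/\mu)\}$ over $t'\in[t-\epsilon,t+\epsilon]$. It equals $\pm u_i$ for $\pm t\ge\mu u_i+\epsilon$. Its derivative is at most $1/\mu$ and is $1/(\mu\epsilon)$-Lipschitz.
- $\chi$ is smooth, equal to $0$ for $t\le-\epsilon$ and to $1$ for $t\ge\epsilon$.
- $\psi$ is smooth and equals $t$ on $[-1,1]$, with $|\psi|\le2$, $\psi'\le1$ and $\psi''$ bounded.

Given parameters $U_i^\pm\in\mathbb R$ and $\xi_g^\pm\in\{0,1\}$, define for $i\in S_g^*$
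$$V_i^\pm(x)=U_i^\pm+\xi_g^\pm k^{-1/2}\tanh x,\qquad A_i^\pm(x)=a\big({\pm1}+\tanh V_i^\pm(x)\big),$$
$$h_i(x,t)=a\psi(t)+\phi_i(t)+\chi(t)A_i^+(x)+(1-\chi(t))A_i^-(x).$$
For $i\notin S^*$, let $h_i(x,t)=a\psi(t)$. Choose $a>0$ with $3a<\epsilon$ and $a+1/\mu+4a\sup\chi'\le\Lambda$.

Since $-2a\le A_i^-\le0\le A_i^+\le2a$, each $h_i$ is nondecreasing in both arguments. Assumption 2.1 holds with a constant $B_0(\Lambda,\mu,\eta)$, whatever the parameters.

*Step 3: Equilibria.* Fix doses $x$ and any signs $\sigma_g$. Put $b_i=\sigma_gu_i+A_i^{\sigma_g}(x_i)$ on $S_g^*$ and $b_i=0$ outside $S^*$. Let
$$y=(I-aW)^{-1}b .$$
Then $|y|_\infty<1$. Each $y_i$ is within $3a$ of $\sigma_gu_i$ on $S_g^*$, and within $3a$ of zero elsewhere. By (C.4),
$$\sigma_g(Wy)_i\ge(\tilde Wu)_i-3a>\mu u_i+\epsilon,\qquad i\in S_g^*.$$
At these exposures $\phi_i$ and $\chi$ are locally constant, and $h(x,Wy)=aWy+b=y$. Every sign vector thus gives an equilibrium with $H_Y=aW$. This equilibrium is stable and has $K(x,y)\le2$.

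Write $V_i^\pm=V_i^\pm(x_i)$ and $m_i=(M(I-aW)^{-1})_{ii}\ge0$. The effect at this equilibrium is
$$\tau_M=\frac a{n\sqrt k}\sum_g\xi_g^{\sigma_g}\sum_{i\in S_g^*}m_i\operatorname{sech}^2(V_i^{\sigma_g})\operatorname{sech}^2(x_i).\tag{C.5}$$
The outcome $y$ is a fixed function of the signs $\sigma_g$ and the vectors $V_g^{\sigma_g}=(V_i^{\sigma_g})_{i\in S_g^*}$.

*Step 4: Two priors with the same data.* Draw standard normal $U_i^\pm$, Bernoulli $\xi_g^\pm$ and uniform $\zeta_g\in[0,1]$, all independent of one another and of $X$. Given $X=x$, let $p_0$ and $p_1$ be the densities of $V_g^\pm$ when $\xi_g^\pm$ equals $0$ and $1$. They are Gaussian with identity covariance, and their means are at most one apart. Put $\rho=p_1/(p_0+p_1)$, suppressing the dependence on $g$ and $x$.

- Under prior 1, $\mathbb P(\xi_g^\pm=1)=\frac34$, and $\sigma_g=+$ exactly when $\zeta_g\le\frac12$.
- Under prior 0, $\mathbb P(\xi_g^\pm=1)=\frac12$, and $\sigma_g=+$ exactly when $\zeta_g\le\frac12\big(1+\rho(V_g^+)-\rho(V_g^-)\big)$.

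Each draw of $(U,\xi,\zeta)$ is a fixed population in $\mathcal P(\Lambda,B_0,2)$ with a deterministic selection rule.

Given $X=x$, the groups are independent. Under prior 0, $\mathbb E\rho(V_g^\pm)=\frac12$. The joint density of $(\sigma_g,\xi_g^{\sigma_g},V_g^{\sigma_g})$ at $(\sigma,\xi,w)$ is therefore
$$\tfrac14\,p_\xi(w)\big(\tfrac12+\rho(w)\big)\ \text{ under prior 0},\qquad \tfrac12\big(\tfrac14+\tfrac\xi2\big)p_\xi(w)\ \text{ under prior 1}.\tag{C.6}$$
Summing over $\xi$ gives $\frac18p_0+\frac38p_1$ in both cases. Hence $(X,Y)$ has exactly the same distribution under the two priors, for every design.

*Step 5: Different effects.* Set $\xi=1$ in (C.6) and sum over $\sigma$. The density under prior 1 exceeds that under prior 0 by
$$\tfrac34p_1-\tfrac12p_1\big(\tfrac12+\rho\big)=\frac{p_0p_1}{2(p_0+p_1)}\ge\tfrac14\min(p_0,p_1).$$
We have $\int\min(p_0,p_1)>0.6$, and $p_0$ gives probability below $0.05$ to $\{|w_i|>2\}$. So
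$$\int\operatorname{sech}^2(w_i)\min(p_0,p_1)\,dw\ge0.55\operatorname{sech}^2(2).$$
By Chebyshev's inequality, $\mathbb E\operatorname{sech}^2(X_i)\ge\frac34\operatorname{sech}^2(2)$. It follows from (C.5) that
$$\mathbb E_1\tau_M-\mathbb E_0\tau_M\ge\frac c{n\sqrt k}\sum_{i\in S^*}m_i .$$
An estimator with finite maximal risk has the same mean under both priors. Its maximal risk is therefore at least half of this gap.

For $M=I$ we have $m_i\ge1$, so $\mathcal R_I\ge c\Phi$. For $M=W$ or $W^2$ we have $m_i\ge a(W^2)_{ii}$. By (C.4), unit $i$ places weight at least $\epsilon$ on its own group, so $(W^2)_{ii}\ge\epsilon^2/k$. Finally $1/k\ge\Phi^2$, because $N\le n$. This gives the bound $c\Phi^3$. ∎

### C.4. Proof of Proposition 4.1

For $\Omega\subset\mathcal N$, let $W_\Omega$ be $W$ with the rows and columns outside $\Omega$ set to zero.

**Lemma C.2.** *Let $0<\mu<\nu<1$. There are $\eta\in(0,1)$ and $C_1\ge1$, depending only on $(\mu,\nu)$, with the following property. Suppose $w\ge1$ and $\Omega$ contains no $(\mu,\eta)$-cohesive set with at most $C_1w^2$ members. Then every $f\ge0$ supported on $\Omega$ with $|f|_1\le w|f|$ satisfies $|W_\Omega f|\le\nu|f|$.*

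*Proof.* Suppose $|W_\Omega f|>\nu|f|$. We construct a small cohesive set in $\Omega$.

*A large quadratic form.* Put $g=|f|\,W_\Omega f/|W_\Omega f|$ and $p_i=(f_i^2+g_i^2)^{1/2}$. Since $p_ip_j\ge f_ig_j+g_if_j$,
$$p^\top Wp\ge2g^\top Wf>\nu|p|^2,\qquad |p|_1\le(1+1/\nu)|f|_1\le2w|p|/\nu .$$
We use the quadratic form
$$\mathcal E(v)=|v|^2-v^\top Wv=\frac12\sum_{i,j}W_{ij}(v_i-v_j)^2+\sum_i\Big(1-\sum_jW_{ij}\Big)v_i^2 .$$

*Small support.* Let $\nu'=(\mu+\nu)/2$, and define $\epsilon$ by $1-\epsilon=(1-\nu)/(1-\nu')$. Put $q_i=(p_i-s_*)_+$ with $s_*=\epsilon|p|^2/(2|p|_1)$. Then
$$|q|^2\ge|p|^2-2s_*|p|_1=(1-\epsilon)|p|^2,\qquad \mathcal E(q)\le\mathcal E(p)\le(1-\nu')|q|^2 .$$
The support of $q$ lies in $\Omega$. Its size is at most $|p|_1/s_*\le C_1w^2$, where $C_1=8/(\epsilon\nu^2)$.

*Bounded entries.* For $A>1$ and $s>0$, let $\varphi_s(t)=\min\{(t-s)_+,As\}$. Its derivative is the indicator of $s<t<(A+1)s$. For $t,t'\ge0$,
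$$\int_0^\infty\big(\varphi_s(t)-\varphi_s(t')\big)^2\frac{ds}s\le(t-t')^2\log(A+1),$$
$$\int_0^\infty\varphi_s(t)^2\frac{ds}s\ge t^2\big(\log(A+1)-2\big),\qquad\int_0^t(As)^2\frac{ds}s=\frac{A^2t^2}2 .$$
The first bound follows from the Cauchy–Schwarz inequality and Fubini's theorem. The second follows by integrating $(t-s)^2\ge t^2-2ts$ over $t/(A+1)\le s\le t$.

Let $q^s$ have entries $\varphi_s(q_i)$ and support $S_s$. The three formulas give
$$\int_0^\infty\Big[(1-\mu)|q^s|^2-\mathcal E(q^s)-\eta(As)^2|S_s|\Big]\frac{ds}s\ge\Big[(\nu'-\mu)\log(A+1)-2-\frac{\eta A^2}2\Big]|q|^2 .$$
Choose $A$ with $(\nu'-\mu)\log(A+1)=3$, and set $\eta=A^{-2}$. The right side is positive, so the integrand is positive for some $s$. Then $S_s$ is nonempty, and $v=q^s/(As)\in[0,1]^n$ shows that it is cohesive. This contradicts the hypothesis. ∎

We now prove the proposition. Choose $\nu\in(\mu,\lambda)$ and $b$ with $\log\lambda/\log\nu<b<\beta^2$. Take $\eta$ and $C_1$ from Lemma C.2. Write $\ell_i=|Pe_i|=\sqrt{P_{ii}}\le1$ and $\ell(A)=\sum_{i\in A}\ell_i$.

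*One scale.* Fix $w\ge1$. Let $S$ be the union of a maximal family of disjoint cohesive sets with at most $C_1w^2$ members each. Then $|S|\le\sqrt{C_1}\,w\,n\Phi$, and Lemma C.2 applies to $\Omega=\mathcal N\setminus S$.

For $i\in\Omega$, let $f_s=W_\Omega^se_i$. These vectors are nonnegative with $|f_s|_1\le1$. Their lengths never increase, and they shrink by the factor $\nu$ as long as $|f_s|\ge1/w$. Hence $|f_m|\le1/w$ for $m=\lceil\log w/\log(1/\nu)\rceil$.

By the definition of $P$, every vector $f$ satisfies $|Pf|\le|PWf|/\lambda$. Also $Wf_s=f_{s+1}+\sum_{j\in S}(Wf_s)_je_j$, with $0\le(Wf_s)_j\le(W^{s+1})_{ji}$. Iterating,
$$\ell_i\le\lambda^{-m}\Big(\frac1w+\sum_{s<m}\sum_{j\in S}(W^{s+1})_{ji}\,\ell_j\Big).$$
Powers of $W$ have row sums at most one, and $(m+1)\lambda^{-m}\le Cw^b$. For any $A\subset\mathcal N$, sum over $i\in A\cap\Omega$ and add $\ell(A\cap S)$ to obtain
$$\ell(A)\le Cw^b\big(|A|/w+\ell(S)\big).\tag{C.7}$$
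If $\Phi=0$, then $S$ is empty, and letting $w\to\infty$ gives $\Psi=0$. Assume $\Phi>0$.

*Iterating over scales.* Call $\vartheta\in(0,1]$ admissible if there is a constant $C_\vartheta$, not depending on $n$ or $W$, such that
$$\ell(A)\le C_\vartheta\,n\Phi\,u^\vartheta\quad\text{whenever } u\ge1\text{ and }|A|\le n\Phi u .$$
The value $1$ is admissible because $\ell_i\le1$. If $\vartheta$ is admissible, use it to bound $\ell(S)$ in (C.7), and take $w=u^{1/(1+\vartheta)}$. This gives
$$\ell(A)\le Cn\Phi\,w^b\big(u/w+w^\vartheta\big)=2Cn\Phi\,u^{(b+\vartheta)/(1+\vartheta)}.$$
So $(b+\vartheta)/(1+\vartheta)$ is admissible. Starting from $1$, these iterates decrease to $\sqrt b<\beta$. Thus $\beta$ is admissible after finitely many steps. Taking $A=\mathcal N$ and $u=1/\Phi$ yields $\Psi\le C\Phi^{1-\beta}$. ∎

### C.5. Proofs of the Main Results

**Proof of Theorem 4.4.** For the upper bound, integrate (4.1) with $\delta=1$ and $\lambda=\lambda_-$. Then use (3.3) and the fact that $x\log(3/x)$ increases on $(0,1]$.

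For the lower bound, put $\beta=1-1/\gamma$, so that $\beta^2>\log(1/\lambda_+)/\log\Lambda$. Choose $\mu\in(1/\Lambda,\lambda_+)$ so close to $1/\Lambda$ that $\beta^2>\log\lambda_+/\log\mu$. Proposition 4.1 gives
$$\Phi(\mu,\eta)\ge c\,\Psi(\lambda_+)^\gamma,\tag{C.8}$$
and Theorem 4.3 applies. ∎

**Proof of Theorem 4.5.** In case (a), there is $\lambda\in(0,1]$ with $\Lambda\lambda<1$ and $r_n(\lambda)/n\to0$. The claims follow from (3.3) and Theorems 4.1 and 4.2.

In case (b), choose $\lambda_+\in(1/\Lambda,\lambda_*)$. Then $\limsup_n\Psi_n(\lambda_+)\ge\limsup_nr_n(\lambda_+)/n>0$. By (C.8), $\limsup_n\Phi>0$, and Theorem 4.3 covers all three choices of $M$. ∎

**Proof of Corollary 4.1.** The risk is nondecreasing in $(\Lambda,B,K)$, so sufficiency follows from the upper bound in Theorem 4.4. For necessity, fix $\lambda\in(0,1)$ and $\gamma>1$. For large $\Lambda$ and $B$, Theorem 4.4 applies with $\lambda_+=\lambda$ and gives $\Psi_n(\lambda)\le n^{-\varrho/\gamma+o(1)}$. Let $\gamma\downarrow1$. ∎

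## References

Arora, S., B. Barak, and D. Steurer (2015): "Subexponential Algorithms for Unique Games and Related Problems," *Journal of the ACM*, 62.

Basse, G., and E. Airoldi (2018): "Limitations of Design-Based Causal Inference and A/B Testing under Arbitrary and Network Interference," *Sociological Methodology*, 48.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*. Oxford University Press.

Bramoullé, Y., R. Kranton, and M. D'Amours (2014): "Strategic Interaction and Networks," *American Economic Review*, 104.

Dwivedi, R., O. Feldheim, O. Gurel-Gurevich, and A. Ramdas (2019): "The Power of Online Thinning in Reducing Discrepancy," *Probability Theory and Related Fields*, 174.

Epstein, L., H. Kaido, and K. Seo (2016): "Robust Confidence Regions for Incomplete Models," *Econometrica*, 84.

Friedman, J. (2008): "A Proof of Alon's Second Eigenvalue Conjecture and Related Problems," *Memoirs of the American Mathematical Society*, 195.

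Gao, W. Y., and M. Li (2026): "Single-Network Finite-Sample Inference in Strategic Network Formation Models," arXiv:2607.27505.

Hu, Y., S. Li, and S. Wager (2022): "Average Direct and Indirect Causal Effects under Interference," *Biometrika*, 109.

Kandiros, V., C. Harshaw, and F. Sävje (2026): "A Design-Based Minimax Theory for Network Experiments," arXiv:2608.04909.

Karwa, V., and E. Airoldi (2026): "Minimax Designs and Estimators for Causal Inference under Network Interference," arXiv:2611.08560.

Koehler, F., H. Lee, and A. Risteski (2022): "Sampling Approximately Low-Rank Ising Models: MCMC Meets Variational Methods," *Conference on Learning Theory*.

Leung, M. (2022): "Causal Inference under Approximate Neighborhood Interference," *Econometrica*, 90.

Leung, M., and H. R. Moon (2026): "Normal Approximation in Large Network Models," *Review of Economic Studies*.

McKay, B. (1981): "The Expected Eigenvalue Distribution of a Large Regular Graph," *Linear Algebra and Its Applications*, 40.

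Menzel, K. (2016): "Inference for Games with Many Players," *Review of Economic Studies*, 83.

Menzel, K. (2025): "Fixed-Population Causal Inference for Models of Equilibrium," arXiv preprint, version of August 2026.

Morris, S. (2000): "Contagion," *Review of Economic Studies*, 67.

Park, B., and S. Wager (2026): "Treatment Effect Estimation under Convergent Network Interference," arXiv:2603.25032.

Ramer, R. (1974): "On Nonlinear Transformations of Gaussian Measures," *Journal of Functional Analysis*, 15.

Sävje, F., P. Aronow, and M. Hudgens (2021): "Average Treatment Effects in the Presence of Unknown Interference," *Annals of Statistics*, 49.

Talagrand, M. (2014): *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tamer, E. (2003): "Incomplete Simultaneous Discrete Response Model with Multiple Equilibria," *Review of Economic Studies*, 70.
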